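\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\spec}{\varrho}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

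\title{Spectral Stability of Physics-Constrained Neural Operators:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the central theorem of Etienam et al.\ (arXiv:2605.28909) on
physics-informed neural operators (PINO) for reservoir simulation. It asserts
that training with physics weight $\lambda$ bounds the spectral radius and the
norm of the learned Jacobian by $\rho+C_J\lambda^{-1/2}$, where $\rho<1$ is the
dissipativity rate of the simulator. \emph{The theorem is false as stated, so we
do not prove it at its stated strength.} We disprove it and give short proofs
of corrected versions.

\textbf{(1) Corrected stability bound.}
Wherever the training states have a density bounded below, a single averaged
difference quotient gives the bound $\rho+\omega+C_J\lambda^{-1/2}$. Here
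$\omega$ is the local oscillation of the learned Jacobian, and $C_J$ is explicit
in terms of the training loss (Theorem~\ref{thm:main}). Under three added
hypotheses, all the original conclusions hold with $C_J=0$
(Theorem~\ref{thm:exact}).

\textbf{(2) Counterexamples and sharpness.}
If any one of the three hypotheses is omitted, a global minimizer can have a
Jacobian eigenvalue equal to $2$ for every $\lambda$
(Theorem~\ref{thm:counter}). For contractive dynamics and surrogates with
bounded loss and Lipschitz Jacobian, the sharp rate in state dimension $d$ is
$\lambda^{-1/(d+4)}$.

\textbf{(3) Rollout error.}
A time-uniform rollout bound, which was the purpose of the theorem, needs no
information about the learned Jacobian (Theorem~\ref{thm:rollout}).
\end{abstract}

% ============================================================
\section{Introduction}
% ============================================================

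\subsection{Motivation}

A learned timestep map is applied to its own output, so its response to small
perturbations matters as much as its one-step accuracy. PINO training \cite{li}
adds the residual of the governing equations to the loss, and one would like
this penalty to pass the stability of the simulator on to the surrogate.
Etienam et al.\ \cite[Theorem~6.5]{source} state such a result. We regard it as
their main theorem: their Jacobian regularization and PINO rollout theorems are
derived from it or from its proof, and it supplies the contraction used in their
analysis of truncated backpropagation. Their argument combines first-order
optimality, implicit differentiation, Sobolev interpolation and eigenvalue
perturbation.

\subsection{From small residuals to small Jacobians}

The obstacle is that the penalty measures values, while the conclusion concerns
derivatives. Bounding state errors by residuals is classical; see
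\cite{carlberg} for time-discrete reduced models. It is also known that an
accurate fit to a dynamical system can have inaccurate Jacobians
\cite{park,ko}, and that physics-informed networks can overfit
\cite{doumeche}. Lundqvist, Hyv\"onen and Oliveira \cite{lundqvist} isolate a
sensitivity term that physics-informed training does not directly penalize.

The closest positive result is due to Huang, Ma, Wang and Xiang
\cite[Theorems~3.1 and~3.2]{huang}. They split an increment of the surrogate
into the true increment and two errors, and they bound its Lipschitz constant
by assuming a Lipschitz bound on the residual. We use the same splitting with
only the mean square of the residual. Trading a difference quotient against the
variation of the derivative is an idea that goes back to Landau \cite{landau}
and is standard in derivative-free optimization \cite{berahas}. Our exponent is
that of the Gagliardo--Nirenberg inequality \cite{nirenberg}.

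The idea that a vanishing residual transfers the true Jacobian to the surrogate
is already in \cite[Lemma~6.3]{source}. A later paper by Etienam and coauthors
\cite[Section~1.2.2]{followup} treats the resulting contraction as a motivation
and not a certificate, because the penalty does not vanish in practice. We know
of no earlier counterexample to \cite[Theorem~6.5]{source}, and two of ours have
penalty exactly zero. None of our proofs relies on a result from these papers.

\subsection{Overview of contributions}

\begin{enumerate}[(i)]
\item \textbf{Corrected stability theory} (Section~\ref{sec:stability}).
We bound the learned Jacobian using the triangle and Cauchy--Schwarz
inequalities. Neither the residual equation nor the true map is differentiated
with respect to the input state.
\item \textbf{Necessity of the corrections} (Section~\ref{sec:counter}).
One family of maps refutes the original statement in three independent ways.
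We also show that the corrected bounds are sharp.
\item \textbf{Rollout analysis} (Section~\ref{sec:rollout}).
We bound the trajectory error directly. In this bound the rate
$\lambda^{-1/2}$ survives with no dependence on dimension.
\end{enumerate}

% ============================================================
\section{Mathematical Preliminaries}
\label{sec:prelim}
% ============================================================

\subsection{State space and residual operator}

We use the setting of \cite{source}, writing $\lambda$ and $\rho$ for its
$\lambda_R$ and $\rho_{\cF}$. Reservoir parameters, well controls and time inputs
are held fixed and suppressed. Remark~\ref{rem:inputs} restores them.

\begin{definition}[State space]
On a grid of $N$ cells with pore volumes $\phi_i|\Omega_i|>0$, let
\[
\cX=\{(p,S_w,S_o,S_g)\in\R^{4N}: p>0,\ S_w,S_o,S_g\ge0,\ S_w+S_o+S_g=1\},
\]
with the conditions imposed in every cell. The norm $\norm{\cdot}$ is the
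Euclidean norm weighted by pore volume, and also denotes the induced operator
norm. The spectral radius is $\spec$.
\end{definition}

The set $\cX$ is convex, and its direction space $V$ has dimension $d=3N$.
Balls, volumes, interiors and derivatives are taken in the affine hull of $\cX$.
Since the saturations sum to one, every $x\in\cX$ satisfies
$\norm{x}^2\ge m^2:=\frac13\sum_i\phi_i|\Omega_i|$.

The simulator is described by a residual $R(a,x)\in\R^{4N}$, where $x$ is the old
state and $a$ the new one. The following are Assumptions~2.4 and~6.4 of
\cite{source}.

\begin{assumption}[Coercivity]\label{ass:coercive}
The residual is $C^1$, and for an inner product $[\cdot,\cdot]$ and some
$\alpha>0$,
\[
[\partial_aR(a,x)v,v]\ge\alpha\norm{v}^2\qquad(a,x\in\cX,\ v\in\R^{4N}).
\]
We scale the inner product so that $|[v,w]|\le\norm{v}\norm{w}$. This changes
only the value of $\alpha$.
\end{assumption}

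\begin{assumption}[Dissipativity]\label{ass:diss}
The true map $\cF:\cX\to\cX$ satisfies $R(\cF(x),x)=0$ and is $L$-Lipschitz.
For some $\rho\in(0,1)$ and $R_0\ge0$,
\[
\norm{\cF(x)-\cF(y)}\le\rho\norm{x-y}\qquad\text{whenever }\norm{x-y}>R_0.
\]
\end{assumption}

In \cite{source} the radius $R_0$ is positive. We also allow $R_0=0$, which
implies the assumption for every positive radius. Both assumptions are in force
throughout.

\begin{lemma}[Residual bounds error]\label{lem:res}
For $a,x\in\cX$ we have $\norm{a-\cF(x)}\le\norm{R(a,x)}/\alpha$.
\end{lemma}

\begin{proof}
With $v=a-\cF(x)$,
\[
\alpha\norm{v}^2\le\int_0^1[\partial_aR(\cF(x)+tv,x)v,v]\,dt
=[R(a,x),v]\le\norm{R(a,x)}\norm{v}.\qedhere
\]
\end{proof}

\subsection{The PINO objective and the original statement}

Let $\cG:\cX\to\cX$ be a surrogate. Starting from $\hat x_0=x_0\sim\mu_0$, put
$x_{n+1}=\cF(x_n)$, $\hat x_{n+1}=\cG(\hat x_n)$ and $\delta_n=\hat x_n-x_n$.

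\begin{definition}[PINO loss]\label{def:loss}
Let $r(x)=\norm{R(\cG(x),x)}$. The \emph{training measure} $\nu$ is the average
over $0\le n<T$ of the laws of $x_n$ (teacher-forced penalty) or of $\hat x_n$
(closed-loop penalty). For $\lambda>0$, set
\[
\cP(\cG)=\int r^2\,d\nu,\qquad
\cL_\lambda(\cG)=\frac1T\sum_{n=1}^{T}
\E\frac{\norm{\delta_n}^2}{\norm{x_n}^2}+\lambda\,\cP(\cG).
\]
\end{definition}

\begin{remark}[A third reading of the penalty]\label{rem:reading}
Our teacher-forced residual is the one used in the proof in \cite{source}.
Definition~6.1 there can also be read as penalizing $R(\hat x_{n+1},x_n)$. All
three penalties have the same $n=0$ term, so each is at least
$T^{-1}\int r^2\,d\mu_0$. Under the third reading, Theorems~\ref{thm:main}
and~\ref{thm:exact} therefore hold with $\nu=\mu_0/T$. The counterexamples cover
all three readings.
\end{remark}

\begin{claim}[{Theorem 6.5 of \cite{source}}]\label{claim}
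Let $\cG$ minimize $\cL_\lambda$ over a class $\cH$ of $C^1$ maps. There is a
constant $C_J$, determined by the physical model, such that for every
$x\in\cF(\cX)$:
\begin{enumerate}[(a)]
\item $\spec(D\cG(x))\le\rho+C_J/\sqrt\lambda$;
\item $\norm{D\cG(x)}\le\rho+C_J/\sqrt\lambda$;
\item $\norm{D\cG(x)}<1$ if $\lambda\ge(C_J/(1-\rho))^2$.
\end{enumerate}
\end{claim}

% ============================================================
\section{PINO Stability: The Corrected Theory}
\label{sec:stability}
% ============================================================

\subsection{A bound from one difference quotient}

\begin{theorem}[Corrected spectral stability]\label{thm:main}
Let $\cG$ be $C^1$ with $\cL_\lambda(\cG)\le C_0$. Let $h>R_0$, and suppose that
$\nu\ge c\vol$ on a ball $B=B(x,2h)\subset\cX$, where $c>0$. Put
\[
q=c\vol B(x,h),\qquad
\omega=\sup_{y\in B}\norm{D\cG(y)-D\cG(x)},\qquad
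C_J=\frac{2}{\alpha h}\sqrt{\frac{C_0}{q}}.
\]
Then
\begin{equation}\label{eq:main}
\spec(D\cG(x))\le\norm{D\cG(x)}\le\rho+\omega+\frac{C_J}{\sqrt\lambda}.
\end{equation}
In particular, $\norm{D\cG(x)}<1$ if $\rho+\omega<1$ and
$\lambda>(C_J/(1-\rho-\omega))^2$.
\end{theorem}

\begin{proof}
Choose a unit vector $v\in V$ at which $D\cG(x)$ attains its norm. For
$y\in B(x,h)$ put $z=y+hv$. The segment from $y$ to $z$ lies in $B$, so
$\cG(z)-\cG(y)$ is within $h\omega$ of $hD\cG(x)v$. By Lemma~\ref{lem:res} and
dissipativity,
\[
h\norm{D\cG(x)}-h\omega\le\norm{\cG(z)-\cG(y)}
\le\rho h+\frac{r(y)+r(z)}{\alpha}.
\]
Average over $y$. Each of $y$ and $z$ ranges over a ball of radius $h$ inside
$B$. By Cauchy--Schwarz, the mean of $r$ on such a ball is at most
$\sqrt{\cP(\cG)/q}\le\sqrt{C_0/(q\lambda)}$. Dividing by $h$ gives the norm
bound, and no eigenvalue exceeds the norm in modulus.
\end{proof}

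\begin{remark}[The constant $C_0$]
For a minimizer, $C_0$ can be the loss of any member of $\cH$. For example, a
member with supervised loss at most $A$ and penalty at most $1/\lambda$ gives
$C_0=A+1$. Keeping $C_0$ bounded as $\lambda$ grows is thus a requirement on the
class. It does not follow from optimality.
\end{remark}

\begin{corollary}[Rate for Lipschitz Jacobians]\label{cor:rate}
Suppose $R_0=0$ and $\cL_\lambda(\cG)\le C_0$. Suppose that on
$B(x,2h_0)\subset\cX$ the Jacobian $D\cG$ is $M$-Lipschitz and $\nu\ge c\vol$
with $c>0$. Let $v_d$ be the volume of the unit ball. Then, for
$\lambda\ge h_0^{-(d+4)}$,
\[
\norm{D\cG(x)}\le\rho+
\Bigl(2M+\frac2\alpha\sqrt{\frac{C_0}{c\,v_d}}\Bigr)\lambda^{-1/(d+4)}.
\]
\end{corollary}

\begin{proof}
Take $h=\lambda^{-1/(d+4)}$ in \eqref{eq:main}. Then $\omega\le2Mh$,
$q=cv_dh^d$ and $\lambda^{-1/2}h^{-1-d/2}=h$.
\end{proof}

\subsection{Recovering the original conclusions}

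\begin{theorem}[Exact spectral stability]\label{thm:exact}
Let $\cG$ minimize $\cL_\lambda$ over a class $\cH$ of $C^1$ maps, and let
$x\in\cX$. Assume:
\begin{itemize}
\item[\rm(H1)] \emph{Contraction at all scales:} $R_0=0$.
\item[\rm(H2)] \emph{Approximation:} $\inf_{\cH}\cL_\lambda=0$, as holds if
$\cF\in\cH$.
\item[\rm(H3)] \emph{Coverage:} $x$ lies in the closure of the interior of
$\supp\nu$, as holds for every $x$ if $\mu_0$ has full support.
\end{itemize}
Then $\spec(D\cG(x))\le\norm{D\cG(x)}\le\rho$. Thus all parts of
Claim~\ref{claim} hold at $x$ with $C_J=0$.
\end{theorem}

\begin{proof}
By (H2), $r=0$ holds $\nu$-almost everywhere. Lemma~\ref{lem:res} and continuity
give $\cG=\cF$ on $\supp\nu$. By (H1), $\cG$ is $\rho$-Lipschitz on this set, so
$\norm{D\cG}\le\rho$ on its interior. By (H3) and continuity of $D\cG$, the same
bound holds at $x$.
\end{proof}

\begin{remark}[Varying inputs]\label{rem:inputs}
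Suppose the maps also depend on random or time-dependent inputs $w_n$, and the
two assumptions hold uniformly in $w$. With $n$ uniform, let $\nu_w$ be the law
of the training state given $w_n=w$, and put $\cP_w=\int r(x,w)^2\,d\nu_w(x)$.
Then $\cP=\E\cP_w$. By Markov's inequality, $\cP_w\le C_0/(\eta\lambda)$ outside a
set of inputs of probability at most $\eta$. For the remaining inputs, the proof
of Theorem~\ref{thm:main} applies with $\nu_w$ and $C_0/\eta$. Likewise,
Theorem~\ref{thm:exact} holds for almost every $w$, with $\nu_w$ in (H3). The
proof of Theorem~\ref{thm:rollout} below needs no change.
\end{remark}

% ============================================================
\section{Counterexamples: Why the Corrections Are Needed}
\label{sec:counter}
% ============================================================

\subsection{A backward-Euler model}

Take any number of identical cells of unit pore volume, so that the inner
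products are Euclidean. Let $x_*$ have all pressures equal to $1$ and all
saturations equal to $1/3$. Let $e\in V$ be the coordinate vector of the first
pressure. For $0<\sigma\le1/2$, define
\begin{align*}
R_{\lin}(a,x)&=(a-x)+(a-x_*),\\
R_\sigma(a,x)&=R_{\lin}(a,x)
-\frac{3\sigma}{2}\tanh\Bigl(\frac{\langle a-x_*,e\rangle}{\sigma}\Bigr)e.
\end{align*}
The first is a unit backward-Euler step for well-mixed cells relaxing to $x_*$.
Its true map is $\cF_{\lin}(x)=(x+x_*)/2$, and it satisfies both assumptions with
$\alpha=2$, $\rho=L=1/2$ and $R_0=0$. The second adds a smooth bounded source in
one cell.

\begin{lemma}[A dissipative map with an unstable fixed point]\label{lem:model}
The residual $R_\sigma$ satisfies both assumptions with $\alpha=1/2$, $\rho=3/4$,
$L=2$ and $R_0=6\sigma$. Its true map $\cF_\sigma$ is smooth, and
\begin{equation}\label{eq:model}
\norm{\cF_\sigma(x)-\cF_{\lin}(x)}\le\tfrac34\sigma,\qquad
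\cF_\sigma(x_*)=x_*,\qquad D\cF_\sigma(x_*)e=2e.
\end{equation}
\end{lemma}

\begin{proof}
Put $t=\langle a-x_*,e\rangle$ and $s=\langle x-x_*,e\rangle$. The
$e$-coordinate of the equation $R_\sigma(a,x)=0$ is
\[
g(t)=s,\qquad\text{where } g(t)=2t-\tfrac32\sigma\tanh(t/\sigma).
\]
In all other coordinates, $a$ agrees with $\cF_{\lin}(x)$. Since
$\frac12\le g'\le2$, the diagonal matrix $\partial_aR_\sigma$ has entries at least
$\frac12$, and the solution $\cF_\sigma$ is unique, smooth and $2$-Lipschitz.
The facts $|g(t)-2t|\le\frac32\sigma$, $g(0)=0$ and $g'(0)=\frac12$ give
\eqref{eq:model}. The first pressure of $\cF_\sigma(x)$ exceeds
$\frac12-\frac34\sigma>0$, so $\cF_\sigma$ maps $\cX$ to $\cX$. Finally, for
$\norm{x-y}>6\sigma$,
\[
\norm{\cF_\sigma(x)-\cF_\sigma(y)}
\le\tfrac12\norm{x-y}+\tfrac32\sigma\le\tfrac34\norm{x-y}.\qedhere
\]
\end{proof}

\subsection{Failure of the original statement}

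\begin{theorem}[Three counterexamples]\label{thm:counter}
In each setting below, $\cF_\sigma$ is a global minimizer of $\cL_\lambda$ over
$\cH$ for every $\lambda>0$ and every horizon $T$.
\begin{enumerate}[(a)]
\item \emph{Only (H1) fails.} The residual is $R_\sigma$, the law $\mu_0$ has
full support, and $\cH$ is any class of $C^1$ maps containing $\cF_\sigma$. Here
the minimizer is unique.
\item \emph{Only (H2) fails.} The residual is $R_{\lin}$, the law $\mu_0$ has
full support, and $\cH=\{\cF_\sigma\}$. Here
$\cL_\lambda(\cF_\sigma)\le9\sigma^2(m^{-2}+\lambda)$.
\item \emph{Only (H3) fails.} The residual is $R_{\lin}$, the initial state is
$x_*$, and $\cH$ is any class of $C^1$ maps containing $\cF_{\lin}$ and
$\cF_\sigma$.
\end{enumerate}
In each case $x_*\in\cF(\cX)$ and $\spec(D\cF_\sigma(x_*))\ge2$. Hence all three
parts of Claim~\ref{claim} are false, even if $C_J$ may also depend on $\cH$,
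$\mu_0$, $T$ and $x$.
\end{theorem}

\begin{proof}
\textit{Part (a).} The true map $\cF_\sigma$ has zero loss, so every minimizer
does. A minimizer therefore has $\delta_1=0$ almost surely. It equals
$\cF_\sigma$ on a dense set, and so everywhere.

\textit{Part (b).} The loss is positive because $\cF_\sigma\ne\cF_{\lin}$ and
$\mu_0$ has full support. By \eqref{eq:model},
$\norm{\delta_{n+1}}\le\frac12\norm{\delta_n}+\frac34\sigma$, so
$\norm{\delta_n}\le\frac32\sigma$. Since $R_{\lin}(a,x)=2(a-\cF_{\lin}(x))$, every
penalized residual has norm at most $3\sigma$, under each reading of the
penalty. This gives the bound on the loss.

\textit{Part (c).} Both maps fix $x_*$, so both have zero loss.

The assertions about $x_*$ follow from \eqref{eq:model}. For any $C_J$ and
$\lambda>C_J^2$ we have $\rho+C_J/\sqrt\lambda<2$, which contradicts parts (a) and
(b) of the claim. Part (c) fails for every threshold.
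\end{proof}

\begin{remark}[Larger classes]
The one-element class in (b) is only a convenience. Let $\cH_0$ be any class with
$\inf_{\cH_0}\cP=p>0$, and choose $\sigma$ with $9\sigma^2(m^{-2}+1)<p$. Then
$\cF_\sigma$ is the unique minimizer over $\cH_0\cup\{\cF_\sigma\}$ for all
$\lambda\ge1$, even if every member of $\cH_0$ is a contraction.
\end{remark}

\begin{remark}[Where the original argument fails]
Step~1 of the proof in \cite{source} infers $\cP=O(1/\lambda)$ from optimality,
which fails in (b). Step~3 bounds the derivative of the residual by its value,
which fails in (c). Step~4 infers $\spec(D\cF)\le\rho$ from dissipativity, which
fails in (a). Example (b) also refutes \cite[Theorem~6.6]{source}, since its
mean-square Jacobian error is positive and independent of $\lambda$.
\end{remark}

\begin{remark}[The black-oil residual]\label{rem:mass}
Our examples use a simple residual satisfying the stated assumptions. Restricting
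the claim to the black-oil residual displayed in \cite[Section~2.4]{source},
with prescribed well rates, does not give a useful repair. When the water
equations are summed over cells, the face fluxes cancel and
\[
W(\cF(x))=W(x)+\Delta t\sum_iQ_{w,i},\qquad W(x):=\sum_i\phi_iS_{w,i}.
\]
The linear functional $W$ is nonzero on $V$, so $1$ is an eigenvalue of $D\cF$
wherever this derivative exists. Thus (H1) fails for that model. If
$\cF\in\cH$ and $\mu_0$ has full support, the minimizer is $\cF$, and its Jacobian
is nowhere a strict contraction. The claim can then hold only vacuously.
\end{remark}

\subsection{Lower bounds: the corrected estimates are sharp}

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}[(a)]
\item In \eqref{eq:main}, $\omega$ cannot be replaced by $\kappa\omega$ for any
constant $0\le\kappa<1$.
\item In Corollary~\ref{cor:rate}, the rate $\lambda^{-1/(d+4)}$ cannot be
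improved, even for the spectral radius.
\end{enumerate}
\end{proposition}

\begin{proof}
Use $R_{\lin}$ and $T=1$. Let $\mu_0$ be uniform, with density $c$, on a fixed
ball $B(x_*,2h_0)\subset\cX$.

\textit{Part (a).} Take $\cG=\cF_\sigma$, $x=x_*$, $h=h_0$ and $\lambda=1$. The
only nonconstant entry of $D\cG$ is $1/g'\in[\frac12,2]$, so $\omega\le\frac32$,
while $\norm{D\cG(x_*)}=2=\rho+\frac32$. By \eqref{eq:model} the loss is
$O(\sigma^2)$, so we may let $C_J\to0$ as $\sigma\to0$.

\textit{Part (b).} Fix a smooth function $\psi$ supported in the unit ball of $V$
with $\partial_e\psi(0)=1$. For small $s>0$, the map
\[
\cG_s(x)=\cF_{\lin}(x)+s^2\,\psi\bigl((x-x_*)/s\bigr)\,e
\]
sends $\cX$ to $\cX$, and its Jacobian is $M$-Lipschitz with $M$ independent of
$s$. Its penalty is $\cP(\cG_s)=4cs^{d+4}\int\psi^2$, and its supervised loss is
at most $\cP(\cG_s)/(4m^2)$. For $s=\lambda^{-1/(d+4)}$, the loss
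$\cL_\lambda(\cG_s)$ therefore stays bounded as $\lambda\to\infty$. But
$D\cG_s(x_*)e=(\rho+s)e$.
\end{proof}

% ============================================================
\section{Rollout Error: A Direct Analysis}
\label{sec:rollout}
% ============================================================

The rollout bound of \cite{source} propagates errors through $\cG$, which is why
it needs $\cG$ to be a contraction. Propagating them through $\cF$, as is usual in
a posteriori analysis \cite{carlberg}, removes this need.

\begin{theorem}[Time-uniform rollout bound]\label{thm:rollout}
Let $\cG:\cX\to\cX$ be measurable.
\begin{enumerate}[(a)]
\item If $\norm{\cG(x)-\cF(x)}\le\varepsilon$ on $\cX$, or just at the predicted
states, then
\[
\norm{\delta_n}\le\frac{\varepsilon+LR_0}{1-\rho}\qquad(n\ge0).
\]
\item If $\cL_\lambda(\cG)\le C_0$ with the closed-loop penalty, then
\[
\Bigl(\frac1T\sum_{n=1}^T\E\norm{\delta_n}^2\Bigr)^{1/2}
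\le\frac{1}{1-\rho}\Bigl(\frac1\alpha\sqrt{\frac{C_0}{\lambda}}+LR_0\Bigr).
\]
\item A term of order $R_0$ is necessary in (a).
\end{enumerate}
\end{theorem}

\begin{proof}
Assumption~\ref{ass:diss} gives $\norm{\cF(x)-\cF(y)}\le\rho\norm{x-y}+LR_0$ for
all $x,y\in\cX$. Hence
\begin{equation}\label{eq:rec}
\norm{\delta_{n+1}}\le\rho\norm{\delta_n}+LR_0
+\norm{\cG(\hat x_n)-\cF(\hat x_n)}.
\end{equation}

\textit{Part (a).} Apply induction to \eqref{eq:rec}, starting from $\delta_0=0$.

\textit{Part (b).} By Lemma~\ref{lem:res}, the last term of \eqref{eq:rec} is at
most $r(\hat x_n)/\alpha$. The quantity $D$ to be bounded is therefore finite, by
induction on $n$. Minkowski's inequality and $\delta_0=0$ give
$D\le\rho D+LR_0+\sqrt{\cP(\cG)}/\alpha$, and $\cP(\cG)\le C_0/\lambda$.

\textit{Part (c).} Take $\cF=\cF_\sigma$, $\cG=\cF_\sigma+\varepsilon e$ and
$x_0=x_*$. Then $\delta_n=s_ne$ with $s_{n+1}=g^{-1}(s_n)+\varepsilon$. Since
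$\tanh u\ge\frac23u$ on $[0,1]$, we have $g(t)\le t$, and so $g^{-1}(t)\ge t$, on
$[0,\sigma]$. Thus $s_n$ grows by at least $\varepsilon$ per step until it exceeds
$\sigma=R_0/6$, however small $\varepsilon>0$ is.
\end{proof}

When $R_0=0$ and the one-step error is uniformly bounded, part (a) is the bound
$\varepsilon/(1-\rho)$ sought in \cite[Theorem~6.7]{source}. It holds with the
simulator's own rate and with no condition on $\lambda$.

% ============================================================
\section{Conclusion}
% ============================================================

\textbf{Stability (Section~\ref{sec:stability}).}
One difference quotient bounds the learned Jacobian by
$\rho+\omega+C_J\lambda^{-1/2}$ on well-sampled balls. Under (H1)--(H3), the
original conclusions hold with no error term.

\textbf{Counterexamples (Section~\ref{sec:counter}).}
Theorem~6.5 of \cite{source} is false as stated, and none of (H1)--(H3) can be
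omitted. On the Norne grid $d=340{,}032$, so the sharp rate $\lambda^{-1/(d+4)}$
would give no practical guarantee even for contractive dynamics. These results
concern the theorem and do not dispute the reported experiments.

\textbf{Rollouts (Section~\ref{sec:rollout}).}
Dissipativity of the simulator and a small closed-loop residual bound the
trajectory error, up to a term of order $R_0$, whether or not the surrogate is a
contraction.

Two questions remain: (a) for which well models the black-oil step is contractive
once conserved quantities are fixed; and (b) what pointwise rates follow when the
sensitivity of the residual is also penalized, as in \cite{huang}.

\end{document}
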